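# Sudden and Kernel-Dependent Failure of Positive-Unlabeled Learning under Internal Label Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Internal label shift (ILS) occurs when a positive-unlabeled (PU) learning algorithm designed for two independent samples is run on one-sample data. It is known to bias the risk estimator, but what the algorithm then learns has not been determined. We answer this question for kernel models with the logistic loss. The unbiased PU (uPU) algorithm converges to the solution of a box-constrained mean-matching problem, which need not be the pointwise minimizer of the biased risk. Under the usual irreducibility condition, with the Gaussian kernel or any other analytic kernel, the limiting error is discontinuous in the shift. It equals the Bayes error when there is no shift, but tends to the error of the one-nearest-neighbor rule as the shift tends to zero. No vanishing regularization schedule avoids this, and no choice of threshold restores the Bayes error. For Laplace and Matérn kernels and continuous densities, the discontinuity disappears. With the non-negative correction, both kernel families predict the positive class wherever it has positive density. These results hold even for balanced classes, where the pointwise minimizer is Bayes optimal at every shift.

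## 1 Introduction

PU learning trains a binary classifier when only some positive examples are labeled. In the two-sample (TS) setting, the unlabeled data follow the marginal density (du Plessis et al., 2014). In the one-sample (OS) setting, they are what remains after a fraction $c$ of the positive examples has been labeled and removed (Elkan & Noto, 2008). Wang et al. (2026) called the resulting change of class prior internal label shift. They showed that it biases the uPU risk estimator, and they removed the bias by returning the labeled data to the unlabeled set. Mielniczuk & Wawrzeńczyk (2024) studied the same mismatch and correction.

However, the bias does not tell us which classifier is learned. For balanced classes, the pointwise minimizer of the biased risk has exactly the Bayes decision boundary. Yet on the nearly balanced Letter task (Case 1) of Wang et al. (2026), with models selected by proxy accuracy, omitting the calibration lowers the accuracy of uPU from 92.23% to 74.98%. The AUC score also falls from 96.84% to 85.87%, which a displaced threshold cannot cause.

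In this paper, we ask: **what does a consistent TS algorithm converge to under ILS, and does a small shift cause only a small loss?** We study kernel models, which are flexible enough to be Bayes consistent and whose training problems are convex. Our main findings are as follows.

- uPU converges to the solution of a mean-matching problem with weights in $[0,1]$. Exact matching becomes impossible above an explicit critical shift, which is zero under irreducibility.
- For analytic kernels, the weights then take only the values 0 and 1. As the shift vanishes, they oscillate so as to imitate the class posterior, and the error tends to the nearest-neighbor error.
- For Matérn kernels, the error tends to the Bayes error instead. The non-negative PU (nnPU) algorithm fails with both families.

Table 1 gives an example.

**Table 1:** Large-sample error when $x$ is uniform on $[0,1]$ and $p(y=+1\mid x)=x$.

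| Algorithm | No shift | Shift $c\downarrow0$ |
|---|---|---|
| Pointwise minimizer of the uPU risk | 1/4 | 1/4 |
| uPU, Laplace kernel | 1/4 | 1/4 |
| uPU, Gaussian kernel | 1/4 | **1/3** |
| nnPU, either kernel | 1/4 | **1/2** |

## 2 Preliminaries

This section fixes the data model and the algorithms.

### 2.1 Positive-Unlabeled Learning

**Problem Setting.** Let $x\in\mathbb R^d$ have Lebesgue density $p$, and write $\mathbb E_x$ for expectation under $p$. Let $\eta(x)=p(y=+1\mid x)$, and let the class prior $\pi=\mathbb E_x\eta\in(0,1)$ be known. The class-conditional distributions are $P$ and $N$. We abbreviate $\int g\,d\mu$ to $\mu[g]$.

A rule that predicts $+1$ with probability $w(x)$ has error
$$\mathrm{Err}(w)=\mathbb E_x[\eta(1-w)+(1-\eta)w].$$
For a score function $f$, let $\mathrm{err}(f)=\mathrm{Err}(\mathbb I(f>0))$. The Bayes error is $\mathrm{Err}^*=\mathbb E_x\min\{\eta,1-\eta\}$. The quantity $\mathrm{Err}(\eta)=2\mathbb E_x[\eta(1-\eta)]$ is the limiting error of the one-nearest-neighbor rule (Cover & Hart, 1967).

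Let $\eta_{\max}$ be the essential supremum of $\eta$. The condition $\eta_{\max}=1$ is *irreducibility*, the standard assumption for identifying the class prior (Blanchard et al., 2010).

**Data Generation Assumption.** We observe $n_{\rm P}$ points from $P$ and, independently, $n_{\rm U}$ points from
$$U_c=\bar\pi P+(1-\bar\pi)N,\qquad \bar\pi=\frac{(1-c)\pi}{1-c\pi}.$$
The density of $U_c$ is $\bar p_c=(1-c\eta)p/(1-c\pi)$. For $c\in(0,1)$, this is the OS setting conditioned on the sample sizes. For $c=0$, it is the TS setting. We denote the empirical distributions by $\widehat P$ and $\widehat U$, and put $n=\min\{n_{\rm P},n_{\rm U}\}$.

### 2.2 Kernel Algorithms

Let $k$ be a continuous kernel with $k(x,x)\le\kappa^2$, Hilbert space $(\mathcal H,\|\cdot\|)$, and feature map $\phi(x)=k(x,\cdot)$. We assume throughout that $\mu\mapsto\mu[\phi]$ is injective on finite signed measures. This holds for translation-invariant kernels with a positive spectral density (Sriperumbudur et al., 2011).

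We call $k$ *analytic* if every function in $\mathcal H$ is real analytic on $\mathbb R^d$. An example is the Gaussian kernel $\exp(-|x-x'|^2/2h^2)$. A *Matérn* kernel has spectral density proportional to $(1+h^2|\omega|^2)^{-s}$ with $s>d/2$. The Laplace kernel is the case $s=(d+1)/2$.

Let $\ell(z,y)=\ln(1+e^{-yz})$ and $\sigma(z)=1/(1+e^{-z})$. Since $\ell(z,+1)-\ell(z,-1)=-z$, the uPU risk estimator (du Plessis et al., 2015) and its regularized minimizer are
$$\widehat R(f)=-\pi\widehat P[f]+\widehat U[\ln(1+e^f)],\qquad \widehat f_\lambda=\arg\min_{f\in\mathcal H}\ \widehat R(f)+\tfrac\lambda2\|f\|^2 .$$
A deterministic schedule $\lambda=\lambda_n$ is *admissible* if $\lambda_n\to0$ and $n\lambda_n^2\to\infty$.

We also consider the iterates $f_t$ of stochastic gradient descent (SGD) on $\widehat R$ in $\mathcal H$. They start from $f_0=0$ and use a constant step size $\gamma>0$. Mini-batches of any size are drawn uniformly and independently at each step.

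## 3 The Limit of uPU under Internal Label Shift

We first examine what the bias alone predicts. We then identify the actual limit.

### 3.1 Motivation

The expectation of the risk estimator is
$$R_c(f)=U_c[\ln(1+e^f)-r_cf],\qquad r_c=\pi\frac{dP}{dU_c}=\frac{(1-c\pi)\eta}{1-c\eta}.$$
Minimizing the integrand over $f(x)\in[-\infty,\infty]$ gives $\sigma(f)=\min\{1,r_c\}$. This score is positive exactly when
$$\eta>\frac1{2+c(1-2\pi)} .$$
The threshold is continuous in $c$, and for $\pi=1/2$ it does not move at all. This agrees with known results on misspecified priors and on the balanced error (du Plessis et al., 2014; Menon et al., 2015).

However, the integrand is unbounded below where $r_c>1$. This happens with positive probability exactly when
$$c>c^*:=\frac{1-\eta_{\max}}{(1-\pi)\eta_{\max}} .$$
The gain available on that region can outweigh any bounded loss elsewhere. Thus even a universal model need not follow the pointwise minimizer.

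### 3.2 A Mean-Matching Characterization

**Definition 1 (Matching weight and residual).** The matching weight $w_c$ minimizes $\|\pi P[\phi]-U_c[w\phi]\|$ over measurable $w:\mathbb R^d\to[0,1]$. The residual is the function
$$v_c=\pi P[\phi]-U_c[w_c\phi]\in\mathcal H .$$

This is a population form of kernel mean matching (Huang et al., 2006), in which the upper bound on the weights may be too small.

**Proposition 1.** *The matching weight exists and is almost surely unique. Moreover:*

*(a) $w_c=1$ where $v_c>0$, and $w_c=0$ where $v_c<0$.*

*(b) $v_c=0$ if and only if $c\le c^*$, in which case $w_c=r_c$.*

*(c) If $c^*<1$, then $\|v_c\|\to0$ and $w_c\to r_{c^*}$ weakly in $L^2(p)$ as $c\downarrow c^*$.*

**Theorem 1.** *Fix $c\in[0,1)$.*

*(a) For every admissible schedule, $\sigma(\widehat f_\lambda)\to w_c$ in $L^2(p)$, in probability.*

*(b) There is a random variable $\xi\ge0$ with $\mathbb E\xi\le2\kappa/\sqrt n$ such that, simultaneously for all $\lambda>0$,*
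$$\|\lambda\widehat f_\lambda-v_c\|\le\sqrt\lambda+\xi .$$

*(c) For every $t\ge1$,*
$$\mathbb E\Big\|\frac{f_t}{\gamma t}-v_c\Big\|\le\sqrt{\frac2{\gamma t}+\frac{9\kappa^2}t}+\frac{2\kappa}{\sqrt n}.$$

Appendices B.1 and B.2 contain the proofs. Since $w_0=\eta$, uPU is Bayes consistent in the TS setting for every kernel that we consider. For balanced classes, it remains so for all $c\le c^*$. Above $c^*$, the learned function diverges in the direction $v_c$, whether we use vanishing weight decay or SGD.

## 4 The Role of the Kernel

The convergence in Proposition 1(c) is only weak. We now show that the kernel decides whether the learned classifier is stable.

### 4.1 Analytic Kernels

**Theorem 2.** *Let $k$ be analytic and $c^*<1$. Let $\widehat f$ be either $\widehat f_\lambda$, for any possibly data-dependent $\lambda\to0$ in probability, or $f_t$, for any deterministic $t=t_n\to\infty$.*

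*(a) For $c\in(c^*,1)$, we have $w_c=\mathbb I(v_c>0)$ almost surely, and $\mathrm{err}(\widehat f)\to\mathrm{Err}(w_c)$ in probability.*

*(b) $\mathrm{Err}(w_c)\to\mathrm{Err}(r_{c^*})$ as $c\downarrow c^*$. Under irreducibility,*
$$\lim_{c\downarrow0}\mathrm{Err}(w_c)=2\mathbb E_x[\eta(1-\eta)],$$
*and the distance to this limit is at most $\inf_{g\in\mathcal H}\{\mathbb E_x|2\eta-1-g|+4\kappa c\|g\|\}$.*

*(c) Under irreducibility, each $c\in(0,1)$ satisfies $\inf_{\tau\in\mathbb R}\mathrm{err}(\widehat f-\tau)\ge\mathrm{Err}^*+\Delta_c-o_p(1)$, where*
$$\lim_{c\downarrow0}\Delta_c=\min\big\{\mathbb E_x[(2\eta-1)_+(1-\eta)],\ \mathbb E_x[(1-2\eta)_+\eta]\big\}.$$

See Appendix B.3 for the proof. A nonzero analytic residual vanishes only on a null set, so the weight must be 0 or 1 almost everywhere. For a small shift, it must also nearly match the mean of $\eta$ on every fixed set. Consequently, a region where $\eta=0.7$ is broken into pieces, and about 30% of it is classified as negative.

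Part (c) shows that moving the threshold, the usual remedy for label shift, cannot repair this. For balanced classes with $0<c^*<1$, the error equals $\mathrm{Err}^*$ up to $c^*$ and then jumps, unless $\eta\in\{0,1/2,\eta_{\max}\}$ almost surely.

The next result concerns shifts of a fixed size.

**Proposition 2.**

*(a) Let $c\in(c^*,1)$ and $p\in L^2(\mathbb R^d)$. For the Gaussian kernel, $\mathrm{Err}(w_c)\to\mathrm{Err}(\min\{1,r_c\})$ as the bandwidth tends to zero.*

*(b) Let $k=k_0+\beta$, where $k_0$ is a Gaussian kernel and $\beta>0$. For every distribution, $\mathrm{Err}(w_c)\ge c\pi(1-\pi)-2/\sqrt\beta$.*

*(c) Fix a Gaussian kernel on $\mathbb R$, $c\in(0,1)$, and $\varepsilon>0$. There is a distribution with $\pi=1/2$ and $\mathrm{Err}^*=0$ for which $\mathrm{Err}(w_c)\ge1-c/4-\varepsilon$.*

This is proved in Appendix B.4. By (a), a narrow kernel still gives the error of a randomized prediction. In (b), a large $\beta$ corresponds to a weakly penalized intercept, and the lower bound grows with the fraction of labeled data. By (c), the learned classifier can be much worse than guessing even though the pointwise minimizer makes no mistakes.

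### 4.2 Matérn Kernels

**Theorem 3.** *Let $k$ be a Matérn kernel and $c^*<1$. Suppose that $p$ and $\eta$ are continuous on an open set of probability one. Then $w_c\to r_{c^*}$ strongly in $L^2(p)$ as $c\downarrow c^*$. In particular, under irreducibility and for every admissible schedule,*
$$\mathrm{err}(\widehat f_\lambda)\le\mathrm{Err}^*+\epsilon_c+o_p(1),\qquad\text{where }\lim_{c\downarrow0}\epsilon_c=0 .$$

The proof, in Appendix B.5, shows that a sufficiently small residual vanishes identically on balls where $r_c$ stays away from 0 and 1. Fractional weights therefore remain possible. Thus two universal kernels that are both Bayes consistent can respond differently to an arbitrarily small shift.

### 4.3 The Non-Negative Correction

One might expect nnPU (Kiryo et al., 2017) to help, because its objective is bounded below. That objective can be written as
$$\widehat M(f)=\max\{\pi\widehat P[\ell(f,+1)],\ \widehat R(f)\}.$$
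Let $\widetilde f_\lambda$ minimize $\widehat M(f)+\frac\lambda2\|f\|^2$ over $\mathcal H$.

**Theorem 4.** *For every kernel in Section 2.2 and every admissible schedule, the following limits hold in probability.*

*(a) If $c\le c^*$, then $\sigma(\widetilde f_\lambda)\to r_c$ in $L^2(p)$.*

*(b) If $c>c^*$, then $P(\widetilde f_\lambda>0)\to1$. If also $\eta>0$ almost surely, then $\mathrm{err}(\widetilde f_\lambda)\to1-\pi$.*

Appendix B.6 gives the proof. Large scores on $\{r_c>1\}$ switch off the second term of the maximum, after which false positives carry no cost.

## 5 Conclusion

We determined the limit of kernel uPU under ILS. The limit can be discontinuous in the shift, and this depends on the kernel in a way that the bias of the risk estimator does not reveal. The results support calibrating during training, as Wang et al. (2026) do, even when the classes are balanced.

Our analysis is limited to the logistic loss and to a fixed kernel with vanishing regularization or unbounded training time. It does not cover feature-learning networks or stopping after a bounded time. The limit $n\to\infty$ is taken first, and the sample size needed to see the effect may be very large when $c$ is small. Kernels between the Matérn and analytic families remain to be classified.

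## References

- Bartlett, P. and Mendelson, S. Rademacher and Gaussian complexities: Risk bounds and structural results. *JMLR*, 2002.
- Bernis, F. Compactness of the support for some nonlinear elliptic problems of arbitrary order in dimension N. *Comm. Partial Differential Equations*, 1984.
- Blanchard, G., Lee, G., and Scott, C. Semi-supervised novelty detection. *JMLR*, 2010.
- Cover, T. and Hart, P. Nearest neighbor pattern classification. *IEEE Trans. Information Theory*, 1967.
- du Plessis, M., Niu, G., and Sugiyama, M. Analysis of learning from positive and unlabeled data. *NeurIPS*, 2014.
- du Plessis, M., Niu, G., and Sugiyama, M. Convex formulation for learning from positive and unlabeled data. *ICML*, 2015.
- Elkan, C. and Noto, K. Learning classifiers from only positive and unlabeled data. *KDD*, 2008.
- Huang, J., Smola, A., Gretton, A., Borgwardt, K., and Schölkopf, B. Correcting sample selection bias by unlabeled data. *NeurIPS*, 2006.
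- Kiryo, R., Niu, G., du Plessis, M., and Sugiyama, M. Positive-unlabeled learning with non-negative risk estimator. *NeurIPS*, 2017.
- Kreĭn, M. and Nudel'man, A. *The Markov Moment Problem and Extremal Problems*. AMS, 1977.
- Long, P. and Servedio, R. Random classification noise defeats all convex potential boosters. *Machine Learning*, 2010.
- Menon, A., van Rooyen, B., Ong, C. S., and Williamson, R. Learning from corrupted binary labels via class-probability estimation. *ICML*, 2015.
- Mielniczuk, J. and Wawrzeńczyk, A. Single-sample versus case-control sampling scheme for positive unlabeled data: The story of two scenarios. *Fundamenta Informaticae*, 2024.
- Pazy, A. Asymptotic behavior of contractions in Hilbert space. *Israel J. Mathematics*, 1971.
- Ramaswamy, H., Scott, C., and Tewari, A. Mixture proportion estimation via kernel embeddings of distributions. *ICML*, 2016.
- Sriperumbudur, B., Fukumizu, K., and Lanckriet, G. Universality, characteristic kernels and RKHS embedding of measures. *JMLR*, 2011.
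- Stein, E. *Harmonic Analysis*. Princeton University Press, 1993.
- Wang, W., Wu, D.-D., Li, M., Zhang, J., Niu, G., and Sugiyama, M. Accessible, realistic, and fair evaluation of positive-unlabeled learning algorithms. *ICLR*, 2026. arXiv:2509.24228.

## A Comparison with Earlier Work

Wang et al. (2026) and Mielniczuk & Wawrzeńczyk (2024) analyze the bias of the objective and measure its effect experimentally. They do not identify the limit of the uncalibrated learner. Kiryo et al. (2017) observed that the *empirical* uPU risk can be unbounded below. In the TS setting, an admissible schedule overcomes that problem, whereas the failure in Theorem 2 persists with infinite data. Ramaswamy et al. (2016) use a related distance between kernel means to estimate the class prior. Proposition 2(c) borrows from Long & Servedio (2010) the idea of a small distant cluster that misleads a convex learner, although their model is linear and ours is universal.

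Several of our tools have classical origins. Divergence along a minimum-norm direction goes back to Pazy (1971). Weights taking only the values 0 and 1 are familiar from the Markov moment problem (Kreĭn & Nudel'man, 1977). Lemma 1 is a nonlocal result in the spirit of the compact-support theorems of Bernis (1984), and we prove it by a De Giorgi-type iteration.

## B Proofs

Let $W=\{w\in L^2(p):0\le w\le1\}$, which is convex and weakly compact. For $c<1$, the ratio $\bar p_c/p$ is bounded above and away from zero. Define
$$A_cw=U_c[w\phi],\qquad m=\pi P[\phi]=A_cr_c .$$
The operator $A_c:L^2(p)\to\mathcal H$ is bounded and injective, and $\langle f,A_cw\rangle=U_c[fw]$. Injectivity implies that $\mathcal H$ is dense in $L^2(p)$. Together with weak compactness, it also gives
$$w_j,w\in W,\quad A_c(w_j-w)\to0\quad\Longrightarrow\quad w_j\to w\text{ weakly}.\tag{1}$$

### B.1 Proof of Proposition 1

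The set $A_cW$ is closed and convex, so $m$ has a unique projection onto it. Injectivity makes $w_c$ unique. The projection inequality says that $w_c$ maximizes $U_c[v_cw]$ over $W$, which proves (a).

Next, $v_c=0$ exactly when $r_c\in W$. Since $r_c\le1$ is equivalent to $\eta(1+c(1-\pi))\le1$, we obtain (b).

For (c), let $d_c=\|\bar p_c-\bar p_{c^*}\|_{L^1}$, which tends to zero. The weight $r_{c^*}$ belongs to $W$, and $m=A_{c^*}r_{c^*}$. Therefore,
$$\|v_c\|\le\|(A_{c^*}-A_c)r_{c^*}\|\le\kappa d_c,\qquad\|A_{c^*}(w_c-r_{c^*})\|\le\|v_c\|+\kappa d_c\le2\kappa d_c.\tag{2}$$
Now apply (1). ∎

### B.2 Proof of Theorem 1

Let $\psi(w)=w\ln w+(1-w)\ln(1-w)$. Since $\psi''\ge4$ and $\psi'(\sigma(z))=z$, all $z\in\mathbb R$ and $w\in[0,1]$ satisfy
$$z(w-\sigma(z))+2(w-\sigma(z))^2\le\psi(w)-\psi(\sigma(z))\le\ln2.\tag{3}$$

**Part (a).** Let $g_\lambda$ minimize $R_c(f)+\frac\lambda2\|f\|^2$, and put $q_\lambda=\sigma(g_\lambda)$. Stationarity gives $\lambda g_\lambda=m-A_cq_\lambda$, so $\lambda g_\lambda-v_c=A_c(w_c-q_\lambda)$. Hence
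$$\|\lambda g_\lambda-v_c\|^2=\lambda U_c[g_\lambda(w_c-q_\lambda)]-U_c[v_c(w_c-q_\lambda)].$$
The last expectation is nonnegative by Proposition 1(a). Using (3), we get
$$\lambda^{-1}\|\lambda g_\lambda-v_c\|^2+2U_c[(w_c-q_\lambda)^2]\le U_c[\psi(w_c)]-U_c[\psi(q_\lambda)]\le\ln2.\tag{4}$$
Thus $A_c(w_c-q_\lambda)\to0$ as $\lambda\to0$, and (1) gives $q_\lambda\to w_c$ weakly. The functional $w\mapsto U_c[\psi(w)]$ is convex and continuous on $W$, hence weakly lower semicontinuous. The middle expression in (4) therefore has limit superior at most zero, so $q_\lambda\to w_c$ strongly.

Let $\widehat m$ and $\widehat A$ be the empirical versions of $m$ and $A_c$. The empirical objective is $\lambda$-strongly convex, so
$$\lambda\|\widehat f_\lambda-g_\lambda\|\le\|\widehat m-m\|+\|(\widehat A-A_c)q_\lambda\|.$$
Each term is the deviation of an average of independent vectors of norm at most $\kappa$. Consequently,
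$$\lambda\,\mathbb E\|\widehat f_\lambda-g_\lambda\|\le2\kappa/\sqrt n.\tag{5}$$
Since $\|f\|_\infty\le\kappa\|f\|$ and $\sigma$ is Lipschitz, (a) follows.

**Part (b).** Let $\widehat w$ and $\widehat v$ be a matching weight and the residual for the empirical distributions. Neither Proposition 1(a) nor (4) uses injectivity or a density. Thus $\|\lambda\widehat f_\lambda-\widehat v\|\le\sqrt\lambda$ for all $\lambda>0$.

Put $\xi=\|\widehat v-v_c\|$. By (4), (5), and the triangle inequality, $\mathbb E\xi\le2\sqrt\lambda+2\kappa/\sqrt n$ for every $\lambda>0$. Letting $\lambda\to0$ proves (b).

**Part (c).** Let $G_t$ be the negative stochastic gradient, and put $z_t=f_t-\gamma t\widehat v$. Then $z_{t+1}=z_t+\gamma(G_t-\widehat v)$. We have $\|G_t\|\le2\kappa$ and $\|\widehat v\|\le\|\widehat m\|\le\kappa$. Given the data and the past, $G_t-\widehat v$ has mean $\widehat A(\widehat w-\sigma(f_t))$. The inner product of this mean with $z_t$ is
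$$\widehat U[f_t(\widehat w-\sigma(f_t))]-\gamma t\,\widehat U[\widehat v(\widehat w-\sigma(f_t))]\le\ln2,$$
by (3) and the empirical form of Proposition 1(a). Hence $\mathbb E\|z_t\|^2\le t(2\gamma\ln2+9\gamma^2\kappa^2)$. Divide by $(\gamma t)^2$, take square roots, and add $\mathbb E\xi$. ∎

### B.3 Proof of Theorem 2

For $c>c^*$, the residual is a nonzero real analytic function, so its zero set has Lebesgue measure zero. Proposition 1(a) gives $w_c=\mathbb I(v_c>0)$.

By Theorem 1(b) or (c), a positive multiple of $\widehat f$ converges uniformly to $v_c$ in probability. If their uniform distance is at most $\delta$, their predictions can differ only on $\{|v_c|\le\delta\}$. The probability of this set tends to zero with $\delta$. Thus
$$\mathbb E_x|\mathbb I(\widehat f>0)-w_c|\to0\quad\text{in probability},\tag{6}$$
which proves (a).

The functional $\mathrm{Err}$ is affine and weakly continuous, so Proposition 1(c) gives the limits in (b). Under irreducibility, $c^*=0$, $r_0=\eta$, and $d_c\le2(\pi-\bar\pi)\le2c$. For any $g\in\mathcal H$, (2) then yields
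$$|\mathrm{Err}(w_c)-\mathrm{Err}(\eta)|=|\mathbb E_x[(2\eta-1)(w_c-\eta)]|\le\mathbb E_x|2\eta-1-g|+4\kappa c\|g\|.$$

For (c), we use the identity
$$\mathrm{Err}(w)-\mathrm{Err}^*=\mathbb E_x[(2\eta-1)_+(1-w)]+\mathbb E_x[(1-2\eta)_+w].$$
Raising the threshold cannot decrease the first term, and lowering it cannot decrease the second. Let $\Delta_c$ be the smaller of the two terms at $w=w_c$. The lower bound follows from (6), and the limit of $\Delta_c$ follows from weak convergence. ∎

### B.4 Proof of Proposition 2

**Part (a).** Let $\Gamma_h$ be the centered Gaussian density with covariance $(h^2/2)I$, and let $w^h$ be the matching weight at bandwidth $h$. Up to a constant factor, the objective in Definition 1 is $\|\Gamma_h*((r_c-w)\bar p_c)\|_{L^2}$. Comparison with $\min\{1,r_c\}$ and Young's inequality give
$$\|\Gamma_h*((r_c-w^h)\bar p_c)\|_{L^2}\le\|(r_c-1)_+\bar p_c\|_{L^2}.$$
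Let $w$ be a weak cluster point of $w^h$ as $h\to0$. The functions $(r_c-w^h)\bar p_c$ are dominated by a multiple of $p\in L^2$, and $\Gamma_h$ is an approximate identity. Along a subsequence, the convolutions therefore converge weakly in $L^2$ to $(r_c-w)\bar p_c$. Hence
$$\|(r_c-w)\bar p_c\|_{L^2}\le\|(r_c-1)_+\bar p_c\|_{L^2}.$$
Pointwise, $|r_c-w|\ge(r_c-1)_+$, with equality only at $w=\min\{1,r_c\}$. This identifies every cluster point, and weak continuity of $\mathrm{Err}$ finishes the argument.

**Part (b).** For a signed measure $\mu$, the squared norm of its embedding under $k$ equals that under $k_0$ plus $\beta\mu(\mathbb R^d)^2$. Comparison with $w\equiv\pi$ gives $\beta(\pi-U_c[w_c])^2\le4$. Since $P[w_c]\le1$,
$$(1-\bar\pi)N[w_c]\ge\pi-\bar\pi-2/\sqrt\beta.$$
Multiplying by $1-c\pi$ yields $\mathrm{Err}(w_c)\ge(1-\pi)N[w_c]\ge c\pi(1-\pi)-2/\sqrt\beta$.

**Part (c).** For small $a,\delta>0$, take
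$$P=(1-\delta)\,\mathrm{Unif}[-2a,-a]+\delta\,\mathrm{Unif}[1,1+a],\qquad N=\mathrm{Unif}[a,2a].$$
The supports are disjoint, so $\mathrm{Err}^*=0$ and $c^*=0$.

Fix $\delta$ and let $a\to0$. Then $m\to\frac12((1-\delta)\phi(0)+\delta\phi(1))$. The support function of $A_cW$ is $f\mapsto U_c[f_+]$, and it converges uniformly on the unit ball. Thus $A_cW$ converges in Hausdorff distance to
$$\{\alpha_0\phi(0)+\alpha_1\phi(1):0\le\alpha_0\le1-\bar\pi\delta,\ 0\le\alpha_1\le\bar\pi\delta\},$$
and the projections converge as well.

Put $\rho=k(0,1)\in(0,1)$ and $b=\delta(\frac12-\bar\pi)>0$. The feasible choice $\alpha_1=\bar\pi\delta$ and $\alpha_0=\frac{1-\delta}2+b\rho\le\frac12$ has residual
$$v^\circ=b(\phi(1)-\rho\phi(0)).$$
Since $v^\circ(0)=0$ and $v^\circ(1)>0$, this choice satisfies the projection inequality. Hence $v_c\to v^\circ$ in $\mathcal H$. For the Gaussian kernel, this implies uniform convergence of derivatives. Because $(v^\circ)'(0)>0$, the function $v_c$ is increasing on $[-2a,2a]$ for small $a$.

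By linear independence of $\phi(0)$ and $\phi(1)$, the $U_c$-mass of $\{v_c>0\}\cap[-2a,2a]$ tends to $\alpha_0$. This is smaller than the mass $1-\bar\pi=1/(2-c)$ of the negative interval. By monotonicity, all of $[-2a,-a]$ is eventually classified as negative. Therefore,
$$\liminf_{a\to0}\mathrm{Err}(w_c)\ge\frac{1-\delta}2+\frac{(2-c)\alpha_0}2\ge(1-\delta)\Big(1-\frac c4\Big).$$
Choose $\delta$ and then $a$ sufficiently small. ∎

### B.5 Proof of Theorem 3

After rescaling $x$ and $k$, the space $\mathcal H$ is the Sobolev space $H^s(\mathbb R^d)$, and $k$ is the Green's function of $\Lambda=(1-\Delta)^s$. We write $\|\cdot\|_t$ for the $H^t$ norm. Since $s>d/2$, we have $\|u\|_\infty\le C\|u\|_s$.

We use one standard fact about Fourier multipliers of order $2s$ (Stein, 1993, Chapter VI, Section 4). Away from the origin, the convolution kernel of $\Lambda$ is a function bounded by $C|z|^{-d-2s}$. Thus, if $u\in H^s$ vanishes within distance $\delta$ of $x$, then
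$$|\Lambda u(x)|\le C\delta^{-2s}\|u\|_\infty.\tag{7}$$

**Lemma 1.** *For every ball $B$ and every $a>0$, there is $\varepsilon>0$ with the following property. If $\|v\|_s\le\varepsilon$, $\Lambda v\in L^1$, and $v\,\Lambda v\le-a|v|$ almost everywhere on the doubled ball $2B$, then $v=0$ on $B$.*

*Proof.* Let $B$ have radius $\rho$, and put $\rho_j=\rho(1+2^{-j})$ for $j\ge0$. Choose smooth cutoffs $0\le\zeta_j\le1$, supported in the concentric ball of radius $\rho_j$ and equal to one up to radius $(\rho_j+\rho_{j+1})/2$. We can arrange that their derivatives of order $i$ are bounded by $C_i2^{ij}$. There is then a constant $K\ge1$ such that, for all $j\ge0$,
$$\begin{aligned}
\|\zeta_ju\|_s&\le K^{j+1}\|u\|_s,\\
\|\Lambda(\zeta_ju)-\zeta_j\Lambda u\|_{-s}&\le K^{j+1}\|u\|_{s-1},\\
|\Lambda((1-\zeta_j)u)|&\le K^{j+1}\|u\|_s\quad\text{on }\operatorname{supp}\zeta_{j+1}.
\end{aligned}\tag{8}$$
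The third bound follows from (7). For the first two, write $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$ and apply Young's inequality to the Fourier transforms. The first uses Peetre's inequality $\langle\omega\rangle^t\le C\langle\omega'\rangle^t\langle\omega-\omega'\rangle^{|t|}$. The second uses its consequence, by the mean value theorem,
$$|\langle\omega\rangle^{2s}-\langle\omega'\rangle^{2s}|\le C\langle\omega-\omega'\rangle^{2s+2}\langle\omega\rangle^s\langle\omega'\rangle^{s-1}.$$

Put $u_{-1}=v$, $u_j=\zeta_jv=\zeta_ju_{j-1}$, and $e_j=\|u_j\|_s$. Since $v-u_j=\sum_{i=0}^j(1-\zeta_i)u_{i-1}$, we have
$$|\Lambda(v-u_j)|\le T_j:=\sum_{i=0}^jK^{i+1}e_{i-1}\quad\text{on }\operatorname{supp}\zeta_{j+1}.$$
Pair the identity $\Lambda v=\Lambda u_j+\Lambda(v-u_j)$ with $\zeta_{j+1}^2v$. The left side is at most $-a\int\zeta_{j+1}^2|v|$. By (8), the two terms on the right are at least
$$e_{j+1}^2-K^{j+2}\|u_j\|_{s-1}e_{j+1}\qquad\text{and}\qquad-T_j\int\zeta_{j+1}^2|v|.$$
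Since $\zeta_{j+1}^2\ge\zeta_{j+2}$, the condition $T_j\le a/2$ implies
$$e_{j+1}\le K^{j+2}\|u_j\|_{s-1},\qquad\|u_{j+2}\|_{L^1}\le\frac2aK^{2j+4}e_j^2.\tag{9}$$

Splitting frequencies at $|\omega|=R\ge1$ gives
$$\|u\|_{s-1}\le CR^{s+d/2}\|u\|_{L^1}+R^{-1}\|u\|_s.$$
Suppose that $0<e_j\le1$ and $T_{j+2}\le a/2$. Apply this inequality to $u_{j+2}$ with $R=e_j^{-\theta}$, where $\theta=2/(2s+d+2)$. Use (9) for its $L^1$ norm, and use $e_{j+2}\le K^{2j+5}e_j$ from (8). Both resulting terms contain the factor $e_j^{1+\theta}$. Applying the first bound of (9) at index $j+2$, we obtain a constant $D\ge1$, independent of $j$ and $v$, such that
$$e_{j+3}\le D^{j+1}e_j^{1+\theta}.\tag{10}$$
This also holds trivially when $e_j=0$.

Choose $Q\ge2K$ with $Q^\theta\ge D$. Then choose $\delta\in(0,1]$ with $2KQ\delta\le a/2$ and $DQ^3\delta^\theta\le1$. We claim that $e_j\le\delta Q^{-j}$ for all $j\ge-1$. For $j\le2$, this follows from (8) when $\varepsilon$ is small enough. If it holds up to index $j+2$, where $j\ge0$, then $T_{j+2}\le2KQ\delta\le a/2$. Hence (10) gives
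$$e_{j+3}\le D\delta^{1+\theta}Q^{-j}\le\delta Q^{-j-3}.$$
Thus $e_j\to0$. Since $u_j=v$ on $B$ for every $j$, we conclude that $v=0$ on $B$. ∎

*Proof of Theorem 3.* By Definition 1, $\Lambda v_c=(r_c-w_c)\bar p_c$. Proposition 1(a) therefore gives
$$v_c\,\Lambda v_c\le-\min\{r_c,1-r_c\}\,\bar p_c\,|v_c|.$$
Let $G$ be the part of the given open set on which $p>0$ and $0<r_{c^*}<1$. This set is open. Take a ball $B$ such that the closure of $2B$ lies in $G$. There is $a>0$ with $\min\{r_c,1-r_c\}\bar p_c\ge a$ on $2B$ for all $c$ near $c^*$.

Since $\|v_c\|\to0$, Lemma 1 shows that $v_c=0$ on $B$ when $c$ is close enough to $c^*$. By (7), $(r_c-w_c)\bar p_c\to0$ in $L^\infty(\frac12B)$. Countably many such half balls cover $G$, and the weights are bounded. Hence $w_c\to r_{c^*}$ in $L^2(p)$ on $G$.

Outside $G$, we have $r_{c^*}\in\{0,1\}$ almost surely. On each of these two level sets, $w_c-r_{c^*}$ is bounded and has a fixed sign, so weak convergence implies strong convergence.

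Finally, $\mathrm{err}(f)-\mathrm{Err}^*\le2\mathbb E_x|\sigma(f)-\eta|$ for every $f$. By Theorem 1(a), the last assertion holds with $\epsilon_c=2\mathbb E_x|w_c-\eta|$. ∎

### B.6 Proof of Theorem 4

Let $M(f)=\max\{\pi P[\ell(f,+1)],R_c(f)\}$. Since $\widehat M\ge0$ and $\widehat M(0)=\ln2$, we have $\|\widetilde f_\lambda\|\le\sqrt{2/\lambda}$. On either sample, this ball has Rademacher complexity at most $\kappa\sqrt{2/(\lambda n)}$ (Bartlett & Mendelson, 2002). Symmetrization and contraction give $\sup|\widehat M-M|=O_p((\lambda n)^{-1/2})=o_p(1)$ on the ball. Comparison with any fixed $f\in\mathcal H$ now yields
$$M(\widetilde f_\lambda)\to\inf_{\mathcal H}M\quad\text{in probability}.$$
The functional $M$ is continuous on $L^2(p)$, and $\mathcal H$ is dense. The infimum may therefore be taken over $L^2(p)$.

If $c\le c^*$, then
$$R_c(f)-\pi P[\ell(f,+1)]=U_c[(1-r_c)\ell(f,-1)]\ge0,$$
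so $M=R_c$. Moreover, $R_c(f)-\inf R_c$ is the $U_c$-average of the binary Kullback–Leibler divergence between $r_c$ and $\sigma(f)$. It is at least $2U_c[(r_c-\sigma(f))^2]$, which proves (a).

If $c>c^*$, take $f=a+b\,\mathbb I(r_c>1)$ with $a,b>0$. Then $R_c(f)\to-\infty$ as $b\to\infty$, while $P[\ell(f,+1)]\le\ell(a,+1)$. Letting $a\to\infty$ shows that $\inf M=0$. Consequently,
$$P(\widetilde f_\lambda\le0)\le\frac{M(\widetilde f_\lambda)}{\pi\ln2}\to0.$$
If $\eta>0$ almost surely, then $N$ is absolutely continuous with respect to $P$. Hence $N(\widetilde f_\lambda\le0)\to0$ as well, and the error tends to $1-\pi$. ∎
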